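# Matrix Contractive Drift for Convex Markov Chains: Quadratic Loss in General, Logarithmic Loss under Isotropic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Contractive Drift Calculator of Qu, Blanchet and Glynn turns a solution of a drift equation into a Wasserstein convergence bound. We ask how far the best such bound can be from the truth. We study chains whose updates are stable gradient steps on convex losses, possibly combined with a projection or a proximal map. Strong convexity is not assumed. The scalar drift equation can be unsolvable for these chains, so we use its matrix version, which measures how fast two copies driven by the same noise approach each other.

For arbitrary noise, this synchronization takes at most a constant times the square of the Wasserstein contraction time. A four-dimensional example shows that the square is necessary.

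Our main result concerns a fixed update followed by isotropic Gaussian noise. If such a chain on $\mathbb R^d$ has a finite relaxation time $\tau$, then the matrix drift operator contracts $L^2$ at a rate between $c/(\tau\log(2d\tau))$ and $4/\tau$. The constant $c$ depends only on the stability margin of the step. The result applies to the unadjusted, projected and proximal Langevin algorithms, with step-sizes that need not shrink with the dimension. These chains are generally not reversible. The proof replaces reversibility by an identity that exchanges two consecutive steps, together with a matrix entropy estimate.

## 1 Introduction

A computed convergence bound for a Markov chain is most useful when it is known to be close to the truth. Otherwise, a poor bound leaves open whether the chain is slow or the method is weak.

Qu et al. (2023), extending Steinsaltz (1999), bound Wasserstein convergence through a contractive drift condition (CD). They obtain sharp bounds for several stylized models. Qu et al. (2024) pass to the corresponding contractive drift equation (CDE) and solve it with neural networks. Their algorithm, the Deep Contractive Drift Calculator (DCDC), is meant for chains that cannot be analyzed by hand, such as stochastic gradient descent (SGD) on a convex loss. Its guarantee runs in one direction: a solution yields a bound. It does not say that a rapidly converging chain has a good solution.

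Behind this lies a question about coupling. A CD proves that two copies of the chain approach each other when they use the same random maps. It can therefore be sharp only if this *synchronous coupling* is about as fast as the chain itself.

For strongly convex losses, synchronous contraction is standard (Durmus and Moulines, 2019; Dieuleveut et al., 2020), with a rate set by the smallest curvature. Without strong convexity, the usual tools are other couplings (Eberle and Majka, 2019), shifted divergences (Feldman et al., 2018; Altschuler and Talwar, 2023), and comparison with a diffusion at small step-sizes (Chewi et al., 2022; Lehec, 2023). These tools do not show that the synchronous coupling contracts.

For diffusions, Monmarché (2026) identifies the synchronous rate with a moment Lyapunov exponent and bounds it by a scalar Feynman–Kac quantity. He also shows that the synchronous coupling gives the exact $W_1$ contraction coefficient in dimension one. Burdzy et al. (2006) treat planar reflected Brownian motion, and Sixta and Rosenthal (2026) study optimality among coordinatewise couplings. For the reversible Langevin diffusion, the mean Jacobian is governed by a self-adjoint operator on vector fields (Helffer and Sjöstrand, 1994). An algorithm with a fixed step-size generally has no such self-adjoint structure, and its stationary law is not explicit.

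This paper compares contractive drift with the actual speed of convergence for discrete-time chains built from convex steps. Our contributions are the following.

- **Arbitrary noise.** The synchronization time is at most a dimension-free constant times the square of the Wasserstein contraction time. For smooth maps on a compact convex set, the matrix CDE has a bounded solution whenever the chain converges geometrically in Wasserstein distance, uniformly in its starting point (Theorem 2).
- **The square is necessary.** It is attained by a fixed proximal map on $\mathbb R^4$ with bounded additive noise (Theorem 3).
- **Isotropic Gaussian noise.** For a fixed update and a finite relaxation time, the matrix drift operator recovers the relaxation rate up to one logarithm (Theorem 4, the main result). If the update has bounded range, the uniform bound given by the matrix CDE is sharp up to logarithms (Corollary 5).

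## 2 Matrix Contractive Drift Equation

Let $\mathcal X\subset\mathbb R^d$ be closed and convex with non-empty interior. Let $X_{n+1}=f_{n+1}(X_n)$, where the $f_n$ are iid copies of a random map $f:\mathcal X\to\mathcal X$ with $\mathbb E|f(x)|<\infty$. Write $F_n=f_n\circ\dots\circ f_1$, let $P$ be the transition kernel, and let $W$ be the 1-Wasserstein distance. We use $|\cdot|$ for the Euclidean and Frobenius norms, $|\cdot|_{\rm op}$ for the spectral norm, and $\preceq$ for the semidefinite order. Proofs are collected in the appendix.

### 2.1 Convex chains

A *convex step with margin* $\delta\in(0,1]$ is a Lipschitz map of $\mathbb R^d$ whose Jacobian is almost everywhere symmetric, with spectrum in $[-1+\delta,1]$.

**Example.** If $\Phi$ is convex and $\nabla\Phi$ is $L$-Lipschitz, then $x-\alpha\nabla\Phi(x)$ is a convex step with margin $\delta$ whenever $\alpha L\le2-\delta$. Projections onto closed convex sets and proximal maps of convex functions are convex steps with margin 1.

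To allow compositions, we use a larger class. For $\kappa\ge1$, let $\mathcal S_\kappa$ be the set of matrices $A$ with $|A|_{\rm op}\le1$ and

$$
|u^\top(I-A)w|\le\kappa\,|H^{1/2}u|\,|H^{1/2}w|\quad\text{for all }u,w,\qquad H=I-AA^\top. \tag{1}
$$

A Lipschitz map is *$\kappa$-sectorial* if its Jacobian lies in $\mathcal S_\kappa$ almost everywhere. By Lemma 1 in the appendix, a composition of at most two convex steps with margin $\delta$ is $(4/\delta)$-sectorial. We call the chain *convex* if $f$ is almost surely $\kappa$-sectorial for a fixed $\kappa$.

We compare two time scales. Let

$$
s_n=\sup_{x\ne y}\frac{\mathbb E|F_n(x)-F_n(y)|^2}{|x-y|^2},\qquad
w_n=\sup_{x\ne y}\frac{W(P^n(x,\cdot),P^n(y,\cdot))}{|x-y|}.
$$

The *synchronization time* and the *Wasserstein contraction time* are

$$
\tau_S=\min\{n:s_n\le1/4\},\qquad \tau_W=\min\{n:w_n\le1/2\}.
$$

Both sequences are submultiplicative. Since $w_n\le\sqrt{s_n}$, we have $\tau_W\le\tau_S$. The time $\tau_W$ depends only on the kernel, and $W(\mu P^n,\nu P^n)\le w_nW(\mu,\nu)$ for all initial laws with finite mean.

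### 2.2 Why use matrices?

The scalar CD reads $\mathbb E[|\nabla f(x)|_{\rm op}V(f(x))]\le V(x)-U(x)$, with $V\ge0$ and $\inf U>0$. It has no solution when $|\nabla f|_{\rm op}\equiv1$, since iterating it would make $\mathbb EV(X_n)$ negative.

This happens whenever each update leaves some direction uncontracted. Take $f(x)=x-\frac12(x_i-Y)e_i$ on $[0,1]^2$, with $i$ a uniformly chosen coordinate and $Y\in[0,1]$ random. This is least-squares SGD with batch-size one. It has $|\nabla f|_{\rm op}\equiv1$, although $s_n=(5/8)^n$.

We therefore replace $V$ by a matrix field $M$ and consider the *matrix CDE*

$$
\mathbf KM(x):=\mathbb E\big[\nabla f(x)^\top M(f(x))\nabla f(x)\big]=M(x)-I. \tag{2}
$$

The equation is linear in $M$, so the two-sample gradient estimator of DCDC remains unbiased for its squared residual. Matrix fields of this kind are the contraction metrics of control theory (Lohmiller and Slotine, 1998), which have also been learned by neural networks (Tsukamoto et al., 2021). The next statement is the usual Lyapunov argument. It identifies what (2) can certify.

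**Theorem 1.** *Consider a convex chain. Suppose either that $f$ is almost surely $C^1$, or that $f(x)=T(x)+\sigma Z$ on $\mathbb R^d$ with $T$ fixed, $\sigma>0$ and $Z\sim N(0,I)$. In the second case, statements about matrix fields hold almost everywhere.*

1. *If $0\preceq M\preceq bI$ and $\mathbf KM\preceq M-I$, then $s_n\le b(1-1/b)^n$ and $\tau_S\le4b$.*
2. *If $\tau_S<\infty$, then $M_*=\sum_{n\ge0}\mathbf K^nI$ is the unique bounded solution of (2), and $I\preceq M_*\preceq\frac43\tau_SI$.*

Thus the best time scale $b$ that the matrix CDE can certify equals $\tau_S$ up to absolute constants.

## 3 Convex Chains with Arbitrary Noise

### 3.1 At most a square is lost

**Theorem 2.** *Suppose that $f$ is almost surely $\kappa$-sectorial.*

1. *We have $\tau_W\le\tau_S\le24\kappa^2\tau_W^2$.*
2. *Suppose also that $\mathcal X$ is compact and that $\nabla f$ is Lipschitz with a deterministic constant. Then (2) has a bounded positive semidefinite solution if and only if*
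$$
\liminf_{n\to\infty}\;n\sup_{x,y\in\mathcal X}W(P^n(x,\cdot),P^n(y,\cdot))=0 .
$$

In the setting of part 2, a geometric Wasserstein bound that is uniform in the starting point forces the matrix CDE to be solvable, however that bound was obtained. The threshold $1/n$ cannot be relaxed. The map $f(x)=x-x^2/2$ on $[0,1]$ converges at speed $2/n$ and has $s_n\equiv1$.

### 3.2 The square is attained

**Theorem 3.** *For every integer $m\ge100$, there is a chain $X_{n+1}=T(X_n)+Z_{n+1}$ on a compact convex subset of $\mathbb R^4$, with $T$ the proximal map of a convex function and $Z_n$ bounded and iid, such that $\tau_W\le44m$ and*

$$
\sup_{x\ne y}\frac{\mathbb E|F_n(x)-F_n(y)|}{|x-y|}\ge(1-6/m)^{1+n/m}\quad\text{for all }n .
$$

*In particular, $\tau_S\ge m^2/14$.*

A proximal map is a unit gradient step on its Moreau envelope, so this chain is SGD with additive noise on a smooth convex loss. The lower bound concerns the synchronous coupling itself. It therefore also limits drift conditions for these maps that use several steps or another equivalent metric.

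The construction uses the familiar fact that $m$ successive projections can turn a vector through a fixed angle while shortening it only by a fraction $O(1/m)$; see, for example, Kopecká and Paszkiewicz (2017). We use this to fold an interval at a random point, imitating the recursion $t\mapsto|t-\xi|$ (Feller, 1971). Two folds almost erase the initial law, yet they hardly shorten an infinitesimal segment. One extra coordinate stores recent noise and tells the map which projection to apply.

## 4 Convex Chains with Gaussian Noise

### 4.1 At most a logarithm is lost

We keep the form of the chain in Theorem 3 and change the noise:

$$
X_{n+1}=T(X_n)+\sigma Z_{n+1},\qquad Z_n\sim N(0,I)\text{ iid},\qquad\sigma>0,\qquad\mathcal X=\mathbb R^d. \tag{3}
$$

Given a stationary law $\pi$, the *relaxation time* is

$$
\tau=\min\{n\ge1:\operatorname{Var}_\pi(P^ng)\le\tfrac14\operatorname{Var}_\pi(g)\text{ for all }g\in L^2(\pi)\}.
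$$

We write $\|g\|^2=\int|g|^2d\pi$ for scalar, vector and matrix fields, and $\|\mathbf K\|$ for the corresponding operator norm.

**Theorem 4.** *Let $T$ be $\kappa$-sectorial. Suppose that (3) has a stationary law $\pi$ with $\tau<\infty$. Then $\gamma:=1-\|\mathbf K\|$ satisfies*

$$
\frac{c}{\tau\log(2d\tau)}\le\gamma\le\frac4\tau, \tag{4}
$$

*where $c>0$ depends only on $\kappa$. Moreover, for all $x,y\in\mathbb R^d$ and $n\ge0$,*

$$
\mathbb E|F_n(x)-F_n(y)|^2\le3\sqrt d\,\exp\!\Big(\frac{R\sqrt{2\gamma}}{\sigma}-\gamma n\Big)\,|x-y|^2, \tag{5}
$$

*where $R^2=\max_{z\in\{x,y\}}\int|z-z'|^2\pi(dz')<\infty$.*

No lower bound on curvature and no continuity of $\nabla T$ is required. The map may be an isometry on most of the state space, as a projection onto a large convex body is.

DCDC uses bounded solutions. These exist when the update has bounded range. Let $t_{\rm mix}$ be the first $n$ with $\sup_x\|P^n(x,\cdot)-\pi\|_{TV}\le1/8$.

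**Corollary 5.** *Let $T$ be $\kappa$-sectorial with a range of diameter $D<\infty$, and put $\Lambda=\log(2d(1+D/\sigma))$. Then (3) has a unique stationary law, $\tau\le2t_{\rm mix}<\infty$, and*

$$
\tau_W\le\tau_S\le C\Lambda^2\,t_{\rm mix}\le C'\Lambda^2\min\{\Lambda\tau_W,\;1+D^2/\sigma^2\},
$$

*where $C$ and $C'$ depend only on $\kappa$.*

By Theorem 1, the solution of the matrix CDE then certifies the true contraction time up to a factor $O(\Lambda^3)$.

### 4.2 Why does Gaussian noise help?

The proof shows that no vector field can be nearly preserved by the linearized dynamics. A Poincaré inequality forces such a field to be nearly constant. We then test it against a field built from a linear function. This separation of mean and fluctuation is familiar for log-concave measures; see Barthe and Klartag (2019).

The test produces the bilinear form

$$
\mathcal B(g,k)=\int g\cdot(k-Pk)\,d\pi .
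$$

For a reversible chain, Cauchy–Schwarz controls $\mathcal B$ by the energies of its arguments. Otherwise one needs a sector condition (Komorowski et al., 2012), and we prove one with a logarithmic loss.

The form $\mathcal B$ measures the effect of running one copy of the chain for an extra step. We move this extra step into the remote past by exchanging it with one earlier step at a time. Gaussian interpolation expresses the cost of each exchange through $I-\nabla T$. Condition (1) bounds that cost by two losses of length. The first occurs along the trajectory, so its sum telescopes. The second pairs a gradient at one point with the Jacobian at a correlated point, and we control its sum by matrix entropy. This last step is the source of the logarithm.

## 5 Examples

### 5.1 Regulated random walks and projected Langevin

Let $\Pi$ be the projection onto a convex body of diameter $D$. Let $\Phi$ be convex with $L$-Lipschitz gradient, let $\alpha L\le2-\delta$, and consider

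$$
Y_{n+1}=\Pi\big(Y_n-\alpha\nabla\Phi(Y_n)+\sqrt{2\alpha}\,Z_{n+1}\big).
$$

The iterates before projection follow (3) with $T=(\mathrm{id}-\alpha\nabla\Phi)\circ\Pi$. Altschuler and Talwar (2023) show that the worst-case mixing time in this class is of order $D^2/\alpha$. Corollary 5 shows that common noise alone achieves $O_\delta((1+D^2/\alpha)\Lambda^2)$. It also shows that common noise matches the mixing time of each individual instance up to logarithms.

With $\Phi=0$, this is a regulated random walk with Gaussian increments. Qu et al. (2024) observe a wedge-shaped CDE solution for a regulated walk on an interval. The field $M_*$ is its counterpart for an arbitrary convex body.

### 5.2 Unadjusted and proximal Langevin

Take $\sigma=\sqrt{2\alpha}$ and either $T=\mathrm{id}-\alpha\nabla\Phi$ or $T=(\mathrm{id}-\alpha\nabla\Phi)\circ\operatorname{prox}_{\alpha\Psi}$, where $\Psi$ is a convex penalty such as the $\ell_1$ norm. If $\alpha\le1/L$, then $\kappa=4$ is admissible. Whenever the chain has a stationary law with finite relaxation time, Theorem 4 applies with an absolute constant. The benchmark is the relaxation time of the algorithm itself, so the size of its bias plays no role.

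### 5.3 Small-batch SGD

For unregularized logistic regression, $I-\nabla f$ has rank at most the batch-size. If the batch-size is smaller than $d$, then $|\nabla f|_{\rm op}\equiv1$ at every stable step-size, and the scalar CD has no solution. Theorems 1 and 2 show that the matrix CDE has a bounded solution whenever $\tau_W<\infty$, and that it then loses at most a square.

## 6 Conclusions

For convex chains, the worst-case loss of synchronous coupling is a square of the contraction time. For a fixed update with isotropic Gaussian noise, the loss against the relaxation rate is at most a logarithm. We do not know whether this logarithm is necessary. Theorem 4 does not cover anisotropic noise or stochastic gradients. Our results concern the quality of the exact solution of the matrix CDE, and do not address the cost of learning or verifying it.

## Appendix

### A. Sectorial maps and Theorems 1 and 2

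**Lemma 1.**

1. *The set $\mathcal S_\kappa$ is closed and convex. A composition of at most two convex steps with margin $\delta$ is $(4/\delta)$-sectorial.*
2. *If $A\in\mathcal S_\kappa$, then $|(I-A^\top)u|\le\kappa|H^{1/2}u|$ and $|H^{1/2}A^\top u|\le2\kappa|H^{1/2}u|$.*
3. *If $T$ is $\kappa$-sectorial, $\Delta=x-y$ and $\Delta'=T(x)-T(y)$, then $|\Delta-\Delta'|^2\le4\kappa^2(|\Delta|^2-|\Delta'|^2)$.*

*Proof.* Put $q(u)=|u|^2-|A^\top u|^2=u^\top Hu$.

(1) By rescaling $u$ and $w$, membership in $\mathcal S_\kappa$ is equivalent to $2|u^\top(I-A)w|\le\kappa(q(u)+q(w))$ for all $u,w$. The left side is convex in $A$ and the right side is concave. Hence $\mathcal S_\kappa$ is closed and convex.

Let $A=A_1A_2$, where each $A_i$ is symmetric with spectrum in $[-1+\delta,1]$. Put $B_i=I-A_i$. Since $I-A_i^2\succeq\delta B_i$,

$$
q(u)\ge\delta\big(|B_1^{1/2}u|^2+|B_2^{1/2}A_1u|^2\big).
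$$

Consequently $|B_2^{1/2}w|\le|B_2^{1/2}A_1w|+2|B_1^{1/2}w|\le3\sqrt{q(w)/\delta}$. The identity $u^\top(I-A)w=u^\top B_1w+(A_1u)^\top B_2w$ now gives (1) with $\kappa=4/\delta$.

This settles smooth convex steps. In general, mollify both steps. The compositions converge locally uniformly, so their Jacobians converge weak-$*$. A closed convex constraint passes to this limit. A single step is covered by taking the identity as the other step.

(2) The first bound follows from (1) by taking the supremum over unit vectors $w$. For the second, write $A^\top u=u-(I-A^\top)u$ and use $H\preceq I$.

(3) Let $A\in\mathcal S_\kappa$ and $G=A^\top A$. Then $(I-A)w=(I-G)w-(I-A^\top)Aw$. Both $|(I-G)w|^2$ and $q(Aw)=w^\top(G-G^2)w$ are at most $w^\top(I-G)w$. Part 2 therefore gives

$$
|(I-A)w|^2\le4\kappa^2(|w|^2-|Aw|^2).
$$

For almost every pair $(x,y)$ we have $\Delta'=A\Delta$, where $A\in\mathcal S_\kappa$ is the average of $\nabla T$ along the segment. Continuity extends the inequality to all pairs. ∎

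*Proof of Theorem 1.* The chain rule gives $\mathbf K^nI=\mathbb E[\nabla F_n^\top\nabla F_n]$. In the Gaussian case it applies at almost every starting point, because every later state has a density. Integrating along a segment and using Jensen's inequality,

$$
\mathbb E|F_n(x)-F_n(y)|^2\le|x-y|^2\int_0^1|\mathbf K^nI(x+t(y-x))|_{\rm op}\,dt \tag{6}
$$

for almost every pair. The left side is continuous in $(x,y)$, so $s_n\le\sup|\mathbf K^nI|_{\rm op}$. Letting $y\to x$ gives the reverse inequality. Thus $s_n=\sup|\mathbf K^nI|_{\rm op}$, with an essential supremum in the Gaussian case.

(1) The hypotheses give $M\succeq I$ and $\mathbf KM\preceq(1-1/b)M$. Hence $\mathbf K^nI\preceq\mathbf K^nM\preceq b(1-1/b)^nI$. Since $\mathbf KI\preceq I$, we also have

$$
(n+1)\mathbf K^nI\preceq\sum_{j\le n}\mathbf K^jI\preceq M\preceq bI .
$$

Taking $n=\lceil4b\rceil-1$ gives $\tau_S\le4b$.

(2) Submultiplicativity and $s_n\le1$ give $\sum_ns_n\le\frac43\tau_S$. So the series converges uniformly and solves (2). The difference $N$ of two bounded solutions satisfies $|N|_{\rm op}=|\mathbf K^nN|_{\rm op}\le s_n\sup|N|_{\rm op}\to0$. ∎

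*Proof of Theorem 2.* (1) We use the standard telescoping argument for averaged maps (Bauschke and Combettes, 2017). Suppose that

$$
|\mathbb EF_n(x)-\mathbb EF_n(y)|\le\tfrac12|x-y|\quad\text{for all }x,y. \tag{7}
$$

This holds for $n=\tau_W$ when $\tau_W<\infty$. Put $\Delta_j=F_j(x)-F_j(y)$. Lemma 1(3) and Cauchy–Schwarz give

$$
\tfrac12|\Delta_0|\le\sum_{j<n}\mathbb E|\Delta_j-\Delta_{j+1}|\le2\kappa\sqrt n\,\big(|\Delta_0|^2-\mathbb E|\Delta_n|^2\big)^{1/2}.
$$

Thus $s_n\le1-1/(16\kappa^2n)$, and $\tau_S\le n\lceil16\kappa^2n\log4\rceil\le24\kappa^2n^2$.

(2) A bounded positive semidefinite solution gives geometric convergence by Theorem 1. For the converse, let $\varepsilon_n$ be the supremum in the statement. Let $\mathcal X$ have diameter $D$ and contain a ball of radius $r$. Let $L\ge1/D$ be a Lipschitz constant of $\nabla f$.

The Jacobian $\nabla F_n$ is a product of $n$ factors, each of norm at most one and each $L$-Lipschitz in the starting point. So $\nabla\mathbb EF_n$ is $nL$-Lipschitz. For $x\in\mathcal X$ and $\theta\in(0,1]$, convexity gives a ball of radius $\theta r$ that lies in $\mathcal X$ and within distance $\theta D$ of $x$. Comparing values of $\mathbb EF_n$ on this ball,

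$$
|\nabla\mathbb EF_n(x)|_{\rm op}\le\frac{\varepsilon_n}{\theta r}+nL\theta D .
$$

With $\theta=1/(4nLD)$, the right side is $4LDn\varepsilon_n/r+1/4$. This is at most $1/2$ for some $n$. Then (7) holds, so $\tau_S<\infty$ and Theorem 1 applies. ∎

### B. Proof of Theorem 3

Write a state as $(u,v)\in\mathbb R\times\mathbb R^3$. Put

$$
p=2m+2,\qquad\Delta=3^{-p}/10,\qquad\rho=\Delta/2,\qquad\varepsilon=\rho/(m+2).
$$

The noise is $Z_n=(b_n,0,0,m\varepsilon\xi_n)$, where the $b_n\sim\mathrm{Ber}(1/m)$ and $\xi_n\sim U[0,1]$ are all independent.

**The schedule.** Call a time $s$ a *start* if $b_s=1$ and $b_{s-1}=\dots=b_{s-m-1}=0$. Starts are at least $m+2$ apart. Time $n$ has *phase* $j\in\{0,\dots,m\}$ if $n-j$ is a start, and is *idle* otherwise. The phase is determined by the word $(b_n,\dots,b_{n-p+1})$, and the time just before a start is idle.

Attach to the phases the following convex subsets of $\mathbb R^3$:

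$$
C_{\rm idle}=\{(t,0,0):0\le t\le\varepsilon\},\qquad C_0=\{t(1,0,-1/m):|t|\le\varepsilon\},
$$

$$
C_j=\{(r\cos\vartheta,r\sin\vartheta,0):0\le r\le\varepsilon,\ 0\le\vartheta\le\pi(1-j/m)\},\qquad1\le j\le m .
$$

Each contains $0$ and lies in the ball of radius $2\varepsilon$.

**The map.** For a word $\beta\in\{0,1\}^p$, let $I_\beta=\sum_{j<p}\beta_j3^{-j-1}+[0,5\Delta]$. These intervals are at least $5\Delta$ apart. If $a\in\mathbb R$ is within $2\Delta$ of $I_\beta$, let $C(a)$ be the set attached to the phase of $\beta$. Otherwise let $C(a)=\{0\}$.

Let $G$ be the largest lower semicontinuous convex function on $\mathbb R^4$ such that $G(a,c)\le a^2$ whenever $c\in C(a)$. Then $G(a,c)\ge a^2$ everywhere, and $G(a,c)=\infty$ for $|c|>2\varepsilon$. Define $T=\operatorname{prox}_G$. For $|v|\le\rho$ it has two properties.

(a) *The first coordinate $a$ of $T(u,v)$ satisfies $|a-u/3|\le\rho$.* Indeed, comparing the minimizer of the proximal problem with the point $(u/3,0)$ gives $\frac32(a-u/3)^2\le\frac12|v|^2$.

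(b) *If $a=u/3$ is within $\Delta$ of some $I_\beta$, then $T(u,v)=(a,c)$, where $c$ is the projection of $v$ onto $C(a)$.* To see this, note that

$$
(v-c)\cdot(c'-c)\le(a'-a)^2\quad\text{whenever }c'\in C(a').
$$

If $|a'-a|\le\Delta$, then $C(a')=C(a)$ and the left side is non-positive. Otherwise the left side is at most $4\varepsilon\rho\le\Delta^2$. So the affine function $a^2+2a(a'-a)+(v-c)\cdot(c'-c)$ of $(a',c')$ lies below $G$ and touches it at $(a,c)$. Hence $(u-a,v-c)\in\partial G(a,c)$, which proves (b).

By (a) and the bound on the domain of $G$, the set $\mathcal X=[-2,2]\times\{|v|\le\rho\}$ is invariant. Iterating (a) gives

$$
\Big|\frac{u_n}3-\sum_{j<n}b_{n-j}3^{-j-1}\Big|\le2\cdot3^{-n-1}+\frac\rho2 .
$$

For $n\ge n_0:=p+3$, the right side is at most $\Delta$ and the sum lies in $I_{(b_n,\dots,b_{n-p+1})}$. From time $n_0$ on, (b) therefore gives

$$
u_{n+1}=u_n/3+b_{n+1},\qquad v_{n+1}=\Pi_n(v_n)+(0,0,m\varepsilon\xi_{n+1}), \tag{8}
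$$

where $\Pi_n$ projects onto the set attached to the phase of time $n$. If $u_0=0$, then (8) holds from time $0$, with $b_j=0$ for $j\le0$.

**One cycle.** At a start $s$ that follows an idle step of (8), we have $v_s=(\varepsilon t,0,m\varepsilon\xi_s)$ with $t\in[0,1]$. Projection onto $C_0$ gives first coordinate $\varepsilon c_+(t-\xi_s)$, where $c_+=1/(1+m^{-2})$.

The next $m$ projections ignore the third coordinate. They fix a point on the positive first axis. They turn a point on the negative first axis onto the positive one, multiplying its length by $\cos(\pi/m)$ each time. So a cycle acts by

$$
t\mapsto c_+(t-\xi_s)_++c_-(\xi_s-t)_+,\qquad c_-=c_+\cos^m(\pi/m)\ge1-6/m . \tag{9}
$$

Idle steps leave $t$ unchanged.

Let $Q$ be the transition operator of (9) on $[0,1]$, and let $g$ be 1-Lipschitz. Then $Qg$ is 1-Lipschitz, and

$$
Qg(t)=\int_0^tg(c_+r)\,dr+\int_0^{1-t}g(c_-r)\,dr .
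$$

It follows that $|Qg(t)-Qg(1-t)|\le3/m$, and hence

$$
|(Q^2g)'(t)|=|Qg(c_+t)-Qg(c_-(1-t))|\le9/m .
$$

By Kantorovich duality, two cycles contract $W$ by the factor $9/m$.

**The upper bound on $\tau_W$.** A block of $2m+1$ consecutive times contains a start if its first $m+1$ bits vanish and its last $m$ bits do not all vanish. This has probability at least $1/5$, independently over disjoint blocks. Using 20 blocks after time $n_0$, we see that two cycles begin after $n_0$ and end by $n=44m$ with probability at least $0.9$.

Run copies from $x$ and $x'$ with the same bits, and condition on all the bits. If there are not two such cycles, use common noise throughout, which does not increase the distance. Otherwise, use common noise before the first cycle, couple the outcomes of the two cycles optimally, and use common noise afterwards. By (8), the first coordinates contract by $1/3$ per step after $n_0$. Therefore

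$$
w_n\le0.1+9/m+3^{-(n-n_0)}\le1/2 .
$$

**The lower bound.** Start from $(0,\varepsilon t,0,0)$ with $t$ near $1/2$. Almost surely, the trajectory from $t=1/2$ never meets the kink in (9), so $F_n$ is locally affine in $t$. At most $1+n/m$ cycles begin by time $n$. Each complete or partial cycle retains at least a fraction $c_-$ of the length of the derivative. Fatou's lemma gives the stated lower bound. For $n\le m^2/14$ this bound exceeds $1/2$, so $s_n>1/4$. ∎

### C. Proof of Theorem 4

Rescaling space, we take $\sigma=1$. Let $A(x)=\nabla T(x)$ and $H=I-AA^\top$. For a vector-valued function $g$, $\nabla g$ is its Jacobian and $\operatorname{Var}g=\|g-\pi g\|^2$. Inner products $\langle\cdot,\cdot\rangle$ are those of $L^2(\pi)$, and $X_0\sim\pi$. Every point at which we evaluate a derivative has a density, so differentiability almost everywhere is enough. The constants $c$ and $C$ depend only on $\kappa$.

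**Preliminaries.** Put $\mathcal V(g)=\|g\|^2-\|Pg\|^2=\mathbb E|g(X_1)-Pg(X_0)|^2$. We have

$$
\|\nabla Pg\|^2\le\mathcal V(g)\le\|\nabla g\|^2 . \tag{10}
$$

The right inequality, for Lipschitz $g\in L^2(\pi)$, is the Gaussian Poincaré inequality. The left one also holds for bounded measurable $g$. It follows from $\nabla Pg(x)=\mathbb E[g(T(x)+Z)Z^\top]A(x)$ and Bessel's inequality. The same formula gives $|\nabla Pg|\le\sup|g|$.

For bounded Lipschitz $g$, (10) gives $\frac34\operatorname{Var}g\le\sum_{n<\tau}\mathcal V(P^ng)\le\tau\|\nabla g\|^2$. By truncation, every Lipschitz $g$ belongs to $L^2(\pi)$ and satisfies

$$
\operatorname{Var}g\le2\tau\|\nabla g\|^2 . \tag{11}
$$

In particular, $R<\infty$. Since $\mathcal B$ is unchanged by adding constants to its arguments,

$$
|\mathcal B(g,k)|\le2\sqrt{\operatorname{Var}g\,\operatorname{Var}k}\le4\tau\|\nabla g\|\,\|\nabla k\| . \tag{12}
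$$

The next two lemmas improve the factor $\tau$ in (12).

**Lemma 2 (exchange identity).** *Let $Z_1,Z_2,Z_3$ be standard Gaussian vectors, independent of each other and of $X_0$. Put $X_1=T(X_0)+Z_1$, $X_2=T(X_1)+Z_2$, and*

$$
Y_s=T(X_0)+sZ_1+(1-s)Z_2+\sqrt{2s(1-s)}\,Z_3,\qquad0\le s\le1 .
$$

*Then $(X_0,Y_s)$ has the law of $(X_0,X_1)$. For bounded Lipschitz $g,k:\mathbb R^d\to\mathbb R^d$,*

$$
\mathcal B(g,k)=\mathbb E\,\mathcal B(g\circ f,k\circ f)+\int_0^1\mathbb E\operatorname{tr}\big[\nabla k(X_2)\,(I-A(X_1))\,\nabla g(Y_s)^\top\big]\,ds .
$$

*Proof.* The vector $Y_s-T(X_0)$ is standard Gaussian and independent of $X_0$. Its covariances with $Z_1$ and $Z_2$ are $sI$ and $(1-s)I$.

Let $\varphi(s)=\mathbb E[g(Y_s)\cdot k(X_2)]$. Since $Y_1=X_1$, we have $\varphi(1)=\langle g,Pk\rangle$. The map $f=T+Z_2$ is independent of $(X_0,X_1)$, and $(Y_0,X_2)=(f(X_0),f(X_1))$. Hence $\varphi(0)=\mathbb E\langle g\circ f,P(k\circ f)\rangle$. Stationarity gives $\mathbb E\langle g\circ f,k\circ f\rangle=\langle g,k\rangle$. Therefore

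$$
\mathcal B(g,k)-\mathbb E\,\mathcal B(g\circ f,k\circ f)=\varphi(0)-\varphi(1).
$$

Condition on $X_0$. The Jacobians of $k(X_2)$ in $Z_1$ and $Z_2$ are $\nabla k(X_2)A(X_1)$ and $\nabla k(X_2)$. Only the two cross-covariances vary with $s$, and their derivatives are $I$ and $-I$. Gaussian integration by parts (Price, 1958) thus gives

$$
\varphi(1)-\varphi(0)=\int_0^1\mathbb E\operatorname{tr}\big[\nabla k(X_2)(A(X_1)-I)\nabla g(Y_s)^\top\big]\,ds .
$$

To justify this for Lipschitz functions, mollify $g$, and mollify $k(X_2)$ as a function of $(Z_1,Z_2)$. The derivatives converge boundedly almost everywhere, and each of $Y_s$ and $(Z_1,Z_2)$ has a density. ∎

For bounded Lipschitz $g$, define

$$
\Gamma(g)=\sup\{|\mathcal B(g,k)|:k\text{ bounded and Lipschitz},\ \|\nabla k\|\le1\}.
$$

**Lemma 3 (sector bound).** *Let $g$ be bounded and Lipschitz, with $|\nabla g|\le1$, and put $a=\|\nabla g\|^2$. For every integer $N\ge1$,*

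$$
\Gamma(g)\le5\kappa^2\sqrt{a\log(eNd/a)}+4\tau d^{1/4}\|\mathbf K\|^{N/2}.
$$

*The first term is interpreted as zero when $a=0$.*

*Proof.* Fix $k$ with $\|\nabla k\|\le1$. Let $g_n=g\circ F_n$ and $k_n=k\circ F_n$, where $F_n$ is independent of the variables in Lemma 2. Put

$$
M_n(x)=\mathbb E[\nabla g_n(x)^\top\nabla g_n(x)],\qquad a_n=\int\operatorname{tr}M_n\,d\pi .
$$

Then $M_{n+1}=\mathbf KM_n=A^\top(PM_n)A$, $0\preceq M_n\preceq I$, $a_0=a$, and

$$
\ell_n:=a_n-a_{n+1}=\int\operatorname{tr}(H\,PM_n)\,d\pi\ge0 .
$$

*Step 1: iterate the identity.* Apply Lemma 2 to $(g_n,k_n)$ for $n<N$ and add the results. By (1), applied row by row, the $n$-th integrand is at most

$$
\kappa\,|\nabla k_n(X_2)H^{1/2}(X_1)|\,|\nabla g_n(Y_s)H^{1/2}(X_1)|
$$

in absolute value. The second moments of the first factor sum to at most one, because

$$
\mathbb E|\nabla k_n(X_2)H^{1/2}(X_1)|^2=\mathbb E\|\nabla k_n\|^2-\mathbb E\|\nabla k_{n+1}\|^2 .
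$$

Use Cauchy–Schwarz on the sum, and (12) on the remainder $\mathbb E\mathcal B(g_N,k_N)$. This gives

$$
|\mathcal B(g,k)|\le\kappa\sqrt\Sigma+4\tau\sqrt{a_N},\qquad
\Sigma=\sum_{n<N}\int_0^1\mathbb E\big|H^{1/2}(X_1)M_n^{1/2}(Y_s)\big|^2ds . \tag{13}
$$

Since $|M_0|\le1$, we have $a_N\le\sqrt d\,\|M_N\|\le\sqrt d\,\|\mathbf K\|^N$. It remains to bound $\Sigma$.

*Step 2: move $Y_s$ to $X_1$.* Let

$$
h_n=\mathbb E\big|M_n^{1/2}(X_1)-(PM_n)^{1/2}(X_0)\big|^2 .
$$

Because $(X_0,Y_s)$ and $(X_0,X_1)$ have the same law, $\mathbb E|M_n^{1/2}(Y_s)-M_n^{1/2}(X_1)|^2\le4h_n$. Using $H\preceq I$,

$$
\Sigma\le2\sum_{n<N}\int\operatorname{tr}(HM_n)\,d\pi+8\sum_{n<N}h_n . \tag{14}
$$

The integral with $n=0$ is at most $a$. By Lemma 1(2),

$$
\int\operatorname{tr}(HM_{n+1})\,d\pi=\big\|H^{1/2}A^\top(PM_n)^{1/2}\big\|^2\le4\kappa^2\ell_n .
$$

So the first sum in (14) is at most $5\kappa^2a$.

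*Step 3: averaging increases entropy.* Let $\phi(t)=t\log(e/t)$, with $\phi(0)=0$, and put $S(M)=\int\operatorname{tr}\phi(M)\,d\pi$. For $x\ge0$ and $y>0$,

$$
\phi(y)+\phi'(y)(x-y)-\phi(x)=x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2 .
$$

Let $M\succeq0$ and $M'\succ0$. Sum this inequality over pairs of their eigenvalues, weighted by the squared inner products of the corresponding eigenvectors. The result is a form of Klein's inequality (see Carlen, 2010):

$$
\operatorname{tr}\big[\phi(M')+\phi'(M')(M-M')-\phi(M)\big]\ge|M^{1/2}-M'^{1/2}|^2 .
$$

Take $M=M_n(X_1)+\epsilon I$ and $M'=PM_n(X_0)+\epsilon I$. The linear term has conditional mean zero given $X_0$. Taking expectations and letting $\epsilon\downarrow0$,

$$
h_n\le S(PM_n)-S(M_n). \tag{15}
$$

*Step 4: contraction removes little entropy.* The matrix $M_{n+1}$ has the same spectrum as $(PM_n)^{1/2}AA^\top(PM_n)^{1/2}$, which is $\preceq PM_n$. So each ordered eigenvalue of $M_{n+1}$ is at most the corresponding eigenvalue of $PM_n$.

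Concavity and $\phi(0)=0$ give $\phi(x)-\phi(y)\le\phi(x-y)$ for $x\ge y\ge0$. Jensen's inequality, over $\pi$ and the $d$ eigenvalues, then yields

$$
S(PM_n)-S(M_{n+1})\le d\,\phi(\ell_n/d),\qquad S(PM_{N-1})\le d\,\phi(a_{N-1}/d).
$$

Sum (15) and use $S(M_0)\ge0$. The $N$ numbers $\ell_0,\dots,\ell_{N-2},a_{N-1}$ add up to $a$, so another application of Jensen's inequality gives

$$
\sum_{n<N}h_n\le d\sum_{n<N-1}\phi(\ell_n/d)+d\,\phi(a_{N-1}/d)\le Nd\,\phi\Big(\frac a{Nd}\Big)=a\log\frac{eNd}a .
$$

Since $a\le1$ and $\kappa\ge1$, (14) gives $\Sigma\le18\kappa^2a\log(eNd/a)$. Insert this in (13). ∎

We now turn to vector fields $\psi:\mathbb R^d\to\mathbb R^d$. Define

$$
\mathbf L\psi=A^\top P\psi,\qquad
\mathcal D(\psi)=\|\psi\|^2-\|\mathbf L\psi\|^2=\mathcal V(\psi)+\|H^{1/2}P\psi\|^2 .
$$

The operator $\mathbf L$ maps the gradient of a scalar Lipschitz function $g$ to the gradient of $Pg$. Since $|A^\top(PM)A|\le|A^\top PM|$, working column by column gives

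$$
\|\mathbf K\|\le\|\mathbf L\| . \tag{16}
$$

For bounded $\psi$, (10) and (11) give

$$
\operatorname{Var}\psi=\mathcal V(\psi)+\operatorname{Var}P\psi\le3\tau\,\mathcal D(\psi). \tag{17}
$$

It remains to control the mean of $\psi$.

**Lemma 4.** *Let $\psi$ be bounded, with $|\pi\psi|=1$ and $\mathcal D:=\mathcal D(\psi)\le1/(200\tau)$. Then there is a bounded Lipschitz field $\omega$ with $|\nabla\omega|\le1$, $\|\nabla\omega\|^2\le\mathcal D$ and*

$$
\Gamma(\omega)+\sqrt{\mathcal D}\ge\frac1{50\kappa\sqrt\tau}.
$$

*Proof.* Put $v=\pi\psi$. By (17), $\|\psi-v\|\le1/8$. Let $\tilde\psi$ be the pointwise projection of $\psi$ onto the unit ball, and let $\omega=P\tilde\psi$. The projection is 1-Lipschitz and fixes $v$, so

$$
|\nabla\omega|\le1,\qquad\|\nabla\omega\|^2\le\mathcal V(\tilde\psi)\le\mathcal D,\qquad\|\omega-v\|\le1/8 .
$$

The projection also multiplies each vector by a scalar in $[0,1]$. Hence

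$$
\|H^{1/2}\omega\|^2\le\mathbb E|H^{1/2}(X_0)\psi(X_1)|^2\le\|H^{1/2}P\psi\|^2+\mathcal V(\psi)=\mathcal D .
$$

Next we build a test field. Regard $v$ as a constant field. It is the gradient of $l(x)=v\cdot x$, so $\mathbf L^nv$ is the gradient of $P^nl$. By (10) and (11),

$$
\sum_{n\ge1}\|\mathbf L^nv\|^2\le\operatorname{Var}l\le2\tau .
$$

So $\|\mathbf L^mv\|\le1/2$ for some $1\le m\le8\tau$. Set

$$
\eta=\sum_{n<m}\mathbf L^nv,\qquad\chi=\eta-\mathbf L\eta=v-\mathbf L^mv,\qquad\zeta=P\eta .
$$

Then $|\eta|\le8\tau$ and $|\chi|\le2$. The field $\zeta$ is bounded and Lipschitz, and

$$
\|\nabla\zeta\|^2+\|H^{1/2}\zeta\|^2\le\mathcal D(\eta)=\|\eta\|^2-\|\eta-\chi\|^2\le2\|\eta\|\|\chi\|\le32\tau . \tag{18}
$$

We estimate $\langle\omega,P\chi\rangle$ in two ways. First,

$$
\langle\omega,P\chi\rangle\ge\langle v,\chi\rangle-2\|\omega-v\|\ge\tfrac12-\tfrac14=\tfrac14 .
$$

Second, $P\chi=\zeta-P(A^\top\zeta)$, and so

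$$
\langle\omega,P\chi\rangle=\mathcal B(\omega,\zeta)+\mathbb E\big[\zeta(X_1)^\top(I-A(X_1))\,\omega(X_0)\big].
$$

Write $\Gamma=\Gamma(\omega)$. We have $\mathbb E|\omega(X_0)-\omega(X_1)|^2=2\mathcal B(\omega,\omega)\le2\Gamma\sqrt{\mathcal D}$. Consequently

$$
\big(\mathbb E|H^{1/2}(X_1)\omega(X_0)|^2\big)^{1/2}\le\sqrt{\mathcal D}+\big(2\Gamma\sqrt{\mathcal D}\big)^{1/2}\le\Gamma+2\sqrt{\mathcal D}.
$$

By (1) and (18),

$$
\tfrac14\le\sqrt{32\tau}\,\big(\Gamma+\kappa(\Gamma+2\sqrt{\mathcal D})\big)\le2\kappa\sqrt{32\tau}\,(\Gamma+\sqrt{\mathcal D}).
$$

The lemma follows because $8\sqrt{32}<50$. ∎

**The lower bound in (4).** We apply Lemma 4 twice. The first application gives a polynomial rate, which controls the remainder in Lemma 3.

Let $\psi$ and $\omega$ be as in Lemma 4. By (12), $\Gamma(\omega)\le4\tau\sqrt{\mathcal D}$. Lemma 4 then gives

$$
\mathcal D\ge c/\tau^3 . \tag{19}
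$$

This also holds trivially when $\mathcal D>1/(200\tau)$. By homogeneity and (17), every bounded $\psi$ satisfies

$$
\|\psi\|^2=|\pi\psi|^2+\operatorname{Var}\psi\le C\tau^3\mathcal D(\psi).
$$

Bounded fields are dense in $L^2(\pi)$, so (16) gives $\|\mathbf K\|^2\le1-c/\tau^3$. We can therefore choose an integer $N\le C\tau^3\log(2d\tau)$ such that

$$
4\tau d^{1/4}\|\mathbf K\|^{N/2}\le\frac1{100\kappa\sqrt\tau}.
$$

Again let $\psi$ and $\omega$ be as in Lemma 4, and apply Lemma 3 to $\omega$. The function $a\log(eNd/a)$ is increasing on $[0,1]$, so

$$
6\kappa^2\sqrt{\mathcal D\log(eNd/\mathcal D)}\ge\frac1{100\kappa\sqrt\tau}.
$$

By (19) and the choice of $N$, the logarithm is at most $C\log(2d\tau)$. Hence $\mathcal D\ge c/(\tau\log(2d\tau))$. As before, it follows that

$$
\|\psi\|^2\le C\tau\log(2d\tau)\,\mathcal D(\psi)
$$

for every bounded $\psi$. Together with (16), this is the lower bound on $\gamma$.

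**The upper bound in (4).** For a complex vector field $\psi$, Jensen's inequality gives $(\mathbf L\psi)(\mathbf L\psi)^*\preceq\mathbf K(\psi\psi^*)$. Hence $\mathbf L$ has norm at most $\|\mathbf K\|^{1/2}$ on $L^4(\pi)$. It has norm at most one on $L^1(\pi)$. Riesz–Thorin interpolation gives

$$
\|\mathbf L\|^2\le(1-\gamma)^{2/3}\le1-2\gamma/3 .
$$

For scalar Lipschitz $g$, (10) now gives

$$
\operatorname{Var}g=\sum_{n\ge0}\mathcal V(P^ng)\le\sum_{n\ge0}\|\nabla P^ng\|^2\le\frac3{2\gamma}\|\nabla g\|^2 .
$$

Apply this to $Pg$, with $g$ bounded, and use the left inequality in (10). We obtain $\operatorname{Var}g\ge(1+2\gamma/3)\operatorname{Var}Pg\ge e^{\gamma/2}\operatorname{Var}Pg$. Thus $\tau\le\lceil(2\log4)/\gamma\rceil\le4/\gamma$.

**Proof of (5).** We use the following result of Feldman et al. (2018). For a chain (3) with $T$ non-expansive, the Rényi divergence of order $r>1$ between $P^j(z,\cdot)$ and $P^j(z',\cdot)$ is at most $r|z-z'|^2/(2j\sigma^2)$. With $r=2$ and $\sigma=1$, Cauchy–Schwarz gives

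$$
(P^jg(z))^2\le e^{|z-z'|^2/j}\,P^j(g^2)(z'). \tag{20}
$$

Divide by the exponential, integrate $z'$ against $\pi$, and apply Jensen's inequality. This gives $|P^jg(z)|\le e^{R(z)^2/(2j)}\|g\|$, where $R(z)^2=\int|z-z'|^2\pi(dz')$.

Jacobians have norm at most one. So for $n\ge j$ and almost every $z$,

$$
|\mathbf K^nI(z)|_{\rm op}\le P^j\big(|\mathbf K^{n-j}I|\big)(z)\le\sqrt d\,\exp\Big(\frac{R(z)^2}{2j}+\gamma j-\gamma n\Big).
$$

Taking $j=\lceil R(z)/\sqrt{2\gamma}\rceil$ gives

$$
|\mathbf K^nI(z)|_{\rm op}\le3\sqrt d\,\exp\big(R(z)\sqrt{2\gamma}-\gamma n\big).
$$

For $n<j$ the right side exceeds one, so this bound holds for all $n$. The function $R(z)$ is convex, so it is at most $R$ on the segment from $x$ to $y$. Now (6) and continuity give (5). ∎

### D. Proof of Corollary 5

After one step with common noise, two copies of the chain are within distance $D$. By the Rényi bound quoted above, their laws $j$ steps later are within total variation distance

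$$
\tfrac12\big(e^{D^2/(j\sigma^2)}-1\big)^{1/2}.
$$

This is at most $1/8$ once $j\ge\max(1,17D^2/\sigma^2)$. Hence there is a unique stationary law, and $t_{\rm mix}\le C(1+D^2/\sigma^2)$, as in Altschuler and Talwar (2023).

Similarly, the Wasserstein distance between two copies after $1+j\tau_W$ steps is at most $2^{-j}D$. One more Gaussian step brings their total variation distance to at most $2^{-j}D/(\sigma\sqrt{2\pi})$. Hence $t_{\rm mix}\le C\Lambda\tau_W$.

Put $t=t_{\rm mix}$. The operator $g\mapsto P^{2t}g-\pi g$ has norm at most $1/16$ on $L^\infty(\pi)$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is below $1/2$. So $\tau\le2t$, and Theorem 4 gives $1/\gamma\le C\Lambda t$.

Finally, $|\mathbf K^nI|_{\rm op}$ takes values in $[0,1]$. For almost every $x$,

$$
|\mathbf K^{t+n}I(x)|_{\rm op}\le P^t\big(|\mathbf K^nI|_{\rm op}\big)(x)\le\tfrac18+\sqrt d\,e^{-\gamma n}.
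$$

Therefore $\tau_S\le t+\lceil\gamma^{-1}\log(8\sqrt d)\rceil\le C\Lambda^2t$. ∎
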